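\documentclass[12pt,leqno]{amsart}
\usepackage{latexsym,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mart}{\operatorname{Mart}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Linear constraints stable under gluing]{On linear constraints in the Monge-Kantorovich problem that are stable under gluing}
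\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which linear constraints on transport plans are preserved by the usual, conditionally independent, gluing. All plans have compact support and two marginals on the same space.

On $\R^d$ we list all such constraints that are invariant under similarities. Apart from conditions on the marginals alone and the constraint $y=x$, they form, up to time reversal, a single family: harmonic polynomials of degree at most $k$ are martingales, and those of degree at most $l$ keep their means, where $1\le k\le l\le\infty$. Martingale transport is the case $k=l=1$.

We prove three further descriptions, each valid for those marginals that have at least one admissible plan. A constraint invariant under translations and dilations consists of a cone condition and of forward and backward martingale conditions for polynomials. On a Polish space, a constraint given by nuclear functions that allows all identity plans and forbids no transition consists of forward and backward martingale conditions. On a compact metric space, a reflexive and symmetric constraint given by nuclear functions is invariance under a group of orthogonal operators.
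\end{abstract}

\maketitle

\section*{Introduction}

Fix a Polish space $X$ and a linear space $W$ of continuous functions on $X\times X$. Following Zaev \cite{Z1}, one restricts the transportation problem to the plans that vanish on $W$:
$$
\inf\left\{\int c\,d\pi:\ \pi\in\Pi(\mu,\nu),\ \int w\,d\pi=0\ \ \forall w\in W\right\}.
$$
An existence criterion, duality and a necessary monotonicity condition hold for every $W$ (see \cite{Z1}, and also \cite{BG}). The two examples behind this theory are martingale plans \cite{BHP}, \cite{BJ} and plans invariant under a group. They share one more property: admissible plans from $\mu$ to $\nu$ and from $\nu$ to $\lambda$ glue to an admissible plan from $\mu$ to $\lambda$. This gives the triangle inequality for the invariant Kantorovich distance \cite{Z2}, and it lets one build multi-period price models from one-period ones. A general $W$ has no such property. Our aim is to find the constraints that do. Under the assumptions stated below, suitable forms of the two known examples are the only ones.

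The \textbf{first section} contains the definitions. We work with compactly supported plans, and gluing always means conditionally independent gluing. We show there that some nondegeneracy or symmetry assumption is unavoidable. In \textbf{section 2} we derive the algebraic identity on which all the proofs rest.

In \textbf{section 3} we assume that all identity plans are admissible and that every pair $(x,y)$ is an atom of an admissible plan. We also assume that the functions in $W$ are nuclear, which holds for finite sums of products $u(x)v(y)$. Then there are spaces $F,G$ of continuous functions such that, for any marginals having an admissible plan, the constraint reads
$$
\mathbb E_\pi[f(y)\mid x]=f(x)\quad\forall f\in F,\qquad
\mathbb E_\pi[g(x)\mid y]=g(y)\quad\forall g\in G .
$$
Thus the martingale property is a consequence of linearity and gluing.

In \textbf{section 4} we take $X=\R^d$ and replace all these assumptions by invariance under translations and dilations. Then $F$ and $G$ consist of polynomials, and one more condition can appear: $y-x$ lies in a convex cone. With invariance under all similarities we obtain a complete list. Besides the constraint $y=x$ and conditions on the marginals alone, it contains only the constraints
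$$
\mathbb E_\pi[f(y)\mid x]=f(x)\quad\forall f\in\HH_k,\qquad
\int h\,d\mu=\int h\,d\nu\quad\forall h\in\HH_l
$$
and their time reversals. Here $\HH_k$ is the space of harmonic polynomials of degree at most $k$, and $1\le k\le l\le\infty$. The family begins with martingale transport and ends with a class containing the plans obtained by stopping Brownian motion \cite{GKL}. Martingale transport is its only member on the line, and its only affinely invariant member in any dimension.

In \textbf{section 5} the space $X$ is compact, $W$ is again nuclear, and the constraint has the three properties used to prove the metric axioms. We construct one group of orthogonal operators, acting consistently on the spaces $L^2(\mu)$, such that every nonempty set $\Pi_W(\mu,\nu)$ consists exactly of the invariant plans.

The closest earlier results known to us concern conditions imposed on each conditional measure separately. They include the theorem of Kolmogorov and Nagumo on associative means \cite{Kol}, \cite{Nag}, its analogue for time-consistent risk measures \cite{KS}, and the theory of gambling houses and balayage \cite{DS}, \cite{Str}, \cite{Mey}. Recently Yang and Yang \cite{YY} proved a converse of Strassen's theorem, characterizing the stochastic orders that admit order-preserving couplings. Plans for which a given space of functions consists of martingales were studied by Ciosmak \cite{Cio}. In our setting $W$ may tie different starting points together, as in the conditions $\pi=\pi^T$ or $\int(y-x)^3d\pi=0$. In sections 3 and 4 the splitting of the constraint over conditional measures is therefore a conclusion, not a hypothesis.

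\section{Formulation of the problem}

Let $X$ be a Polish space and $C(X)$ the space of all continuous real functions on it. \emph{Unless stated otherwise, all measures are finite Borel measures with compact support.} A \emph{plan} is a nonnegative measure on $X\times X$. We do not normalize the mass, since all our conditions are homogeneous.

The set of plans with marginals $\mu,\nu$ is $\Pi(\mu,\nu)$. For $\pi\in\Pi(\mu,\nu)$ we put $\bal\pi=\nu-\mu$. We write $\pi^T$ for the transposed plan, and $\pi_x$, $\pi^y$ for the conditional probability measures:
$$
\pi=\int\delta_x\otimes\pi_x\,d\mu(x)=\int\pi^y\otimes\delta_y\,d\nu(y).
$$
The image of a signed measure $\mu$ under $x\mapsto(x,x)$ is denoted by $I_\mu$. For $\mu\ge0$ it is called an identity plan. For $w\in C(X\times X)$ and signed measures $\alpha,\beta$ we write $w(\alpha,\beta)=\int w\,d(\alpha\otimes\beta)$. The partial integrals $w(\alpha,\cdot)$ and $w(\cdot,\beta)$ are continuous functions.

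Given a subspace $W\subset C(X\times X)$, a plan is \emph{admissible} if it annihilates $W$. The admissible plans form a convex cone $\Pi_W$, and $\Pi_W(\mu,\nu)=\Pi_W\cap\Pi(\mu,\nu)$.

\begin{definition}
The \emph{gluing} of $\pi\in\Pi(\mu,\nu)$ and $\rho\in\Pi(\nu,\lambda)$ is
$$
\pi\circ\rho=\int\pi^z\otimes\rho_z\,d\nu(z)\in\Pi(\mu,\lambda).
$$
We say that $W$ has the \emph{gluing property} if $\pi\circ\rho$ is admissible whenever $\pi$ and $\rho$ are.
\end{definition}

\begin{problem}
Describe the sets $\Pi_W$ for which $W$ has the gluing property.
\end{problem}

\begin{example}
\label{ex:mart}
Let $F,G\subset C(X)$ be subspaces containing the constants. Denote by $\Mart(F,G)$ the set of plans such that
\begin{equation}
\label{eq:mart}
\int h(x)\big(f(y)-f(x)\big)\,d\pi=0,\qquad \int\big(g(x)-g(y)\big)h(y)\,d\pi=0
\end{equation}
for all $f\in F$, $g\in G$, $h\in C(X)$. Equivalently, $\int f\,d\pi_x=f(x)$ and $\int g\,d\pi^y=g(y)$ almost everywhere. The exceptional sets can be chosen independently of $f$ and $g$, because $C(K)$ is separable for compact $K\subset X$. By the tower property, $\Mart(F,G)$ is closed under gluing.
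\end{example}

\begin{example}
\label{ex:other}
Invariance under the diagonal action of a group is preserved by gluing. So is concentration on a closed transitive relation. Since $\bal(\pi\circ\rho)=\bal\pi+\bal\rho$, the same holds for the condition $\bal\pi\in D$, where $D$ is a linear space of signed measures. This last condition only selects pairs of marginals.
\end{example}

\begin{example}
\label{ex:degenerate}
Let $X=X_1\sqcup X_2$, and take any subspace $W_0\subset C(X_1\times X_2)$. The plans $I_\lambda+\pi$, where $\pi$ is a plan on $X_1\times X_2$ annihilating $W_0$, are described by a linear constraint. No point can move twice, so the gluing of $I_\lambda+\pi$ and $I_{\lambda'}+\pi'$ has the form $I_{\lambda''}+\pi+\pi'$. Hence every linear constraint is a part of a degenerate one with the gluing property. A classification needs assumptions that exclude this situation.
\end{example}

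Let $D_W$ be the linear span of $\{\bal\pi:\pi\in\Pi_W\}$. Call a signed measure on $X\times X$ \emph{$(F,G)$-null} if it annihilates all functions $h(x)f(y)$ and $g(x)h(y)$ with $f\in F$, $g\in G$, $h\in C(X)$.

\begin{lemma}
\label{lem:reduction}
Let $R\subset X\times X$ be a closed set containing the diagonal. Assume that the functions in $W$ vanish on the diagonal, and that all admissible plans belong to $\Mart(F,G)$ and are concentrated on $R$. If every $(F,G)$-null measure concentrated on $R$ annihilates $W$, then
$$
\Pi_W=\{\pi\in\Mart(F,G):\ \supp\pi\subset R,\ \bal\pi\in D_W\}.
$$
\end{lemma}
\begin{proof}
Only the inclusion $\supset$ needs a proof. Take $\pi$ from the right-hand side and write $\bal\pi=\bal\rho-\bal\rho'$ with $\rho,\rho'\in\Pi_W$. Both marginals of $\pi-\rho+\rho'$ equal the same signed measure $\lambda$. The measure $\sigma=\pi-\rho+\rho'-I_\lambda$ is concentrated on $R$, satisfies the equations \eqref{eq:mart} and has zero marginals. So it is $(F,G)$-null, and $\int w\,d\pi=\int w\,d\sigma=0$ for $w\in W$.
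\end{proof}

\section{The algebra of admissible plans}

We use the standard correspondence between plans and operators (see, for example, \cite{Ver}). Fix a nonzero measure $m\ge0$ on $X$. Let $\T_m$ be the space of signed measures $\sigma$ on $X\times X$ such that both marginals of $|\sigma|$ are bounded by a multiple of $m$. By the Cauchy-Schwarz inequality the formula
$$
\langle f,\sigma g\rangle=\int f(x)g(y)\,d\sigma
$$
defines a bounded operator on the real space $L^2(m)$. It determines $\sigma$, and we identify the two. Multiplication by $h\in L^\infty(m)$ corresponds to $I_{hm}$ and is denoted simply by $h$. The densities of the marginals of $\sigma$ with respect to $m$ are $d_1\sigma=\sigma1$ and $d_2\sigma=\sigma^*1$.

Disintegrate $\sigma$ with respect to $m$:
$$
\sigma=\int\delta_z\otimes\sigma_{[z]}\,dm(z)=\int\sigma^{[z]}\otimes\delta_z\,dm(z).
$$
The kernels have bounded total variation. Testing on functions $f(x)g(y)$ shows that $\T_m$ is an algebra with unit $I_m$, and that
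\begin{equation}
\label{eq:product}
\sigma\theta\tau=\int\sigma^{[z]}\otimes\tau_{[z']}\,d\theta(z,z').
\end{equation}
In particular, if $\pi,\rho\in\T_m$ are plans with $d_2\pi=d_1\rho=q$, and $q$ is bounded away from zero, then $\pi\circ\rho=\pi q^{-1}\rho$.

Call a measure $\mu\ge0$ \emph{admissible} if $I_\mu\in\Pi_W$. Call $W$ \emph{reflexive} if both marginals of every admissible plan are admissible. This is automatic when the functions in $W$ vanish on the diagonal. For reflexive $W$ and admissible $m$ put
\begin{gather*}
L_m=\operatorname{span}(\Pi_W\cap\T_m),\qquad V=\{h\in L^\infty(m): I_{hm}\mbox{ annihilates }W\},\\
A=\{\sigma\in L_m:d_2\sigma=0\},\qquad B=\{\sigma\in L_m:d_1\sigma=0\}.
\end{gather*}
Then $1\in V\subset L_m$, and $d_1\sigma,d_2\sigma\in V$ for $\sigma\in L_m$. It follows that $L_m=V+B$. Also, $A$ is spanned by the elements $\pi-d_2\pi$ and $B$ by the elements $\pi-d_1\pi$, where $\pi\in\Pi_W\cap\T_m$.

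\begin{proposition}
\label{prop:key}
Let $W$ be reflexive and have the gluing property, and let $m$ be admissible. If $a\in A$, $b\in B$, and $S$ belongs to the algebra generated by $L_m$, then the measure $aSb$ annihilates $W$.
\end{proposition}
\begin{proof}
Let $a=\pi-d_2\pi$ and $b=\rho-d_1\rho$ with $\pi,\rho\in\Pi_W\cap\T_m$. Take $q\in V$ with positive essential infimum. For small $\eps>0$ the measures $q+\eps a$ and $q+\eps b$ are nonnegative, so they are admissible plans. The second marginal of the former and the first marginal of the latter equal $qm$. Their gluing
$$
(q+\eps a)\,q^{-1}(q+\eps b)=q+\eps a+\eps b+\eps^2aq^{-1}b
$$
is admissible. Hence $aq^{-1}b\in L_m$. Moreover $aq^{-1}b\in A$, because $a^*1=0$. By bilinearity this holds for all $a\in A$ and $b\in B$. By induction, every product
\begin{equation}
\label{eq:word}
a\,h_1b_1\,h_2b_2\cdots h_nb_n,\qquad a\in A,\ b_i\in B,
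\end{equation}
lies in $A$ and so annihilates $W$, provided that each $h_i$ has the form $q^{-1}$.

By \eqref{eq:product}, the integral of $w\in W$ against \eqref{eq:word} is a bounded multilinear function of $h_1,\dots,h_n\in L^\infty(m)$. So we may take the $h_i$ from the closed span of the functions $q^{-1}$. For $v\in V$ this span contains the derivatives of $t\mapsto(1-tv)^{-1}$ at $t=0$, hence all powers of $v$. By polarization it contains the algebra generated by $V$. Since $L_m=V+B$, the measure $aSb$ is a sum of products \eqref{eq:word} with $h_i$ in this algebra.
\end{proof}

\begin{corollary}
\label{cor:pointwise}
Let $W$ have the gluing property and vanish on the diagonal. Let $\pi,\tau,\rho\in\Pi_W\cap\T_m$, $a=\pi-d_2\pi$ and $b=\rho-d_1\rho$. Then for every $w\in W$
$$
w\big(a^{[z]},b_{[z']}\big)=0\quad\mbox{for $\tau$-almost all }(z,z').
$$
\end{corollary}
\begin{proof}
Here $V=L^\infty(m)$. Take $S=h\tau h'$ with arbitrary $h,h'\in L^\infty(m)$ and use \eqref{eq:product}.
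\end{proof}

\section{Martingale constraints}

Call $w\in C(X\times X)$ \emph{nuclear} if for every compact $K\subset X$
$$
w(x,y)=\sum_nu_n(x)v_n(y)\ \mbox{ on }K\times K,\qquad\sum_n\|u_n\|_{C(K)}\|v_n\|_{C(K)}<\infty .
$$
Martingale constraints and invariance constraints can both be defined by finite sums of this form. We say that $W$ \emph{forbids no transition} if every point of $X\times X$ is an atom of some admissible plan. This is true for the martingale constraint on $\R^d$.

\begin{theorem}
\label{thm:mart}
Let $W$ have the gluing property, vanish on the diagonal and forbid no transition. Let $F,G\subset C(X)$ be the largest spaces with $\Pi_W\subset\Mart(F,G)$. Assume that $W$ consists of nuclear functions, or that one of $F,G$ is finite-dimensional. Then
$$
\Pi_W=\{\pi\in\Mart(F,G):\ \bal\pi\in D_W\}.
$$
In particular, $\Pi_W(\mu,\nu)$ is either empty or equal to $\Pi(\mu,\nu)\cap\Mart(F,G)$.
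\end{theorem}

We need three lemmas. The first is a measurable selection argument, proved in the Appendix.

\begin{lemma}
\label{lem:selection}
Assume that $W$ forbids no transition. For every plan $\theta$ and every $\eps>0$ there are a compact set $C\subset X\times X$ and $\tau\in\Pi_W$ such that $\theta(C^c)<\eps$ and $\theta|_C\ll\tau$.
\end{lemma}

Denote by $F^\perp$ and $G^\perp$ the spaces of signed measures on $X$ annihilating $F$ and $G$.

\begin{lemma}
\label{lem:separate}
Let $W$ have the gluing property, vanish on the diagonal and forbid no transition, and let $F,G$ be as in Theorem \ref{thm:mart}. If $w\in W$, $\alpha\in G^\perp$ and $\beta\in F^\perp$, then $w(\alpha,\beta)=0$ and $w(\alpha,\cdot)\in F$.
\end{lemma}
\begin{proof}
Take $\pi,\rho\in\Pi_W$. Let $\nu$ be the second marginal of $\pi$, let $\mu$ be the first marginal of $\rho$, and put $\theta=\nu\otimes\mu$. Choose $C$ and $\tau$ by Lemma \ref{lem:selection}, and let $m$ be the sum of all marginals of $\pi,\tau,\rho$. In Corollary \ref{cor:pointwise} we have
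$$
a^{[z]}=d_2\pi(z)\,(\pi^z-\delta_z),\qquad b_{[z']}=d_1\rho(z')\,(\rho_{z'}-\delta_{z'}),
$$
and both densities are positive $\theta$-almost everywhere. Hence
$$
w(\pi^z-\delta_z,\rho_{z'}-\delta_{z'})=0
$$
for $\theta$-almost all $(z,z')\in C$. As $\eps$ is arbitrary, this holds $\theta$-almost everywhere. Therefore $w(\alpha_0,\beta_0)=0$ for all measures of the form
$$
\alpha_0=\int(\pi^z-\delta_z)h(z)\,d\nu(z),\qquad\beta_0=\int(\rho_z-\delta_z)h'(z)\,d\mu(z),
$$
where $\pi,\rho\in\Pi_W$ and $h,h'\in C(X)$.

By definition, $G$ is the annihilator of all the $\alpha_0$, and $F$ is the annihilator of all the $\beta_0$. So $w(\alpha_0,\cdot)\in F$. For $\beta\in F^\perp$ this gives $w(\alpha_0,\beta)=0$ for all $\alpha_0$, that is, $w(\cdot,\beta)\in G$. Thus $w(\alpha,\beta)=0$. Taking $\beta=\beta_0$ we get $w(\alpha,\cdot)\in F$.
\end{proof}

\begin{lemma}
\label{lem:trace}
Let $w$ be nuclear and let $w(\alpha,\beta)=0$ for all $\alpha\in G^\perp$, $\beta\in F^\perp$. Then $\int w\,d\sigma=0$ for every $(F,G)$-null measure $\sigma$.
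\end{lemma}
\begin{proof}
Let $m$ be the sum of the marginals of $|\sigma|$. Let $P$ and $Q$ be the orthogonal projections of $L^2(m)$ onto the orthogonal complements of $F$ and $G$ respectively. Since $\sigma$ is $(F,G)$-null, $\sigma=Q\sigma P$. Expand $w$ on the support of $m$ and define the trace class operator
$$
J\phi=\sum_n\langle Qu_n,\phi\rangle Pv_n .
$$
We have $\langle J\phi,\psi\rangle=w\big((Q\phi)m,(P\psi)m\big)=0$ for all $\phi,\psi\in L^2(m)$. So $J=0$, and
$$
\int w\,d\sigma=\sum_n\langle Qu_n,\sigma Pv_n\rangle=\operatorname{tr}(\sigma J)=0.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
For nuclear $W$ combine Lemmas \ref{lem:separate} and \ref{lem:trace} with Lemma \ref{lem:reduction}, taking $R=X\times X$.

In the other case we may assume, after transposing, that $G$ has a finite basis $g_1,\dots,g_n$. Choose finitely supported signed measures $\alpha_i$ with $\int g_j\,d\alpha_i=\delta_{ij}$. For $w\in W$ put
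$$
v(x,y)=\sum_ig_i(x)\,w(\alpha_i,y),\qquad u=w-v,\qquad h(x)=v(x,x)=-u(x,x).
$$
The measure $\delta_x-\sum_ig_i(x)\alpha_i$ lies in $G^\perp$. By Lemma \ref{lem:separate}, $u(x,\cdot)\in F$ for every $x$. So for $\pi\in\Pi(\mu,\nu)\cap\Mart(F,G)$
$$
\int w\,d\pi=\int u(x,x)\,d\mu+\int v(y,y)\,d\nu=\int h\,d(\bal\pi).
$$
Applied to admissible plans, this formula shows that $h$ is annihilated by $D_W$. It then gives $\int w\,d\pi=0$ whenever $\bal\pi\in D_W$.
\end{proof}

\begin{corollary}
\label{cor:compact}
Let $X$ be compact. If $W$ has the gluing property, vanishes on the diagonal and forbids no transition, then each $\Pi_W(\mu,\nu)$ is either empty or equal to $\Pi(\mu,\nu)$.
\end{corollary}
\begin{proof}
Let $f\in F$ attain its maximum at $x$. An admissible plan with an atom at $(x,y)$ shows that $f(y)=f(x)$. Thus $F$, and likewise $G$, consists of constants, and Theorem \ref{thm:mart} applies.
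\end{proof}

\begin{remark}
Conditional independence in the definition of gluing matters. Let $X$ be finite with at least three points, and consider the plans that are constant off the diagonal. Two such plans with the same marginals can be written as $I_\lambda+\pi$ and $I_\lambda+\pi'$, with $\pi,\pi'$ invariant under all permutations. Gluing the two parts separately gives the admissible plan $I_\lambda+\pi\circ\pi'$. Yet the conclusion of Corollary \ref{cor:compact} fails.
\end{remark}

\begin{remark}
We do not know whether nuclearity can be dropped when both $F$ and $G$ are infinite-dimensional. It is not needed in Lemma \ref{lem:trace} when $\sigma$ has finite support, and only such measures enter the definition of $(c,W)$-monotonicity in \cite{Z1}.
\end{remark}

\section{Constraints on Euclidean space}

Now $X=\R^d$, and $W$ is an arbitrary space of continuous functions. Maps of $\R^d$ act on plans diagonally. Dilations are the maps $x\mapsto rx$ with $r>0$. Similarities are the maps $x\mapsto rOx+u$ with $r>0$, $O\in O(d)$ and $u\in\R^d$. Let $\PP$ be the space of real polynomials on $\R^d$.

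\begin{theorem}
\label{thm:cone}
Let $W$ have the gluing property, and let $\Pi_W\neq\{0\}$ be invariant under translations and dilations. Then there are a closed convex cone $\Gamma\subset\R^d$ and subspaces $F,G\subset\PP$, invariant under translations and dilations, such that
$$
\Pi_W=\{\pi\in\Mart(F,G):\ y-x\in\Gamma\ \ \pi\mbox{-a.e.},\ \ \bal\pi\in D_W\}.
$$
They can be chosen invariant under all linear automorphisms of $\R^d$ that map $\Pi_W$ onto itself.
\end{theorem}

We use the approximation theorem of Ehrenpreis, Malgrange and Palamodov (see \cite{Hor}, Section 7.6).

\begin{theorem}
\label{thm:approx}
Let $\Omega\subset\R^n$ be open and convex, and let $R_1,\dots,R_s$ be polynomials. Every $u\in C^\infty(\Omega)$ with $R_1(\partial)u=\dots=R_s(\partial)u=0$ is a locally uniform limit of linear combinations of solutions of the form $p(x)e^{\langle\zeta,x\rangle}$, where $p$ is a polynomial and $\zeta\in\mathbb C^n$.
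\end{theorem}

If the $R_i$ are real and homogeneous, then the real part of each homogeneous Taylor component of an entire solution is again a solution. In this case every real solution is a locally uniform limit of real \emph{polynomial} solutions. By Hilbert's basis theorem this remains true for infinite systems.

For a signed measure $\beta$ on $\R^d$ and $j\ge0$ define the homogeneous polynomial $P_{\beta,j}(\xi)=\int\langle\xi,t\rangle^j\,d\beta(t)$. For smooth $f$ we have
\begin{equation}
\label{eq:taylor}
\frac{d^j}{dr^j}\Big|_{r=0}\int f(z+rt)\,d\beta(t)=P_{\beta,j}(\partial)f(z).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
Shrinking a nonzero admissible plan to a point $(u,u)$, we see that $W$ vanishes on the diagonal.

\emph{Step 1: the cone.}
Let $\Gamma$ be the closure of the set of vectors $y-x$ with $(x,y)$ in the support of some admissible plan. It is a closed cone. Put $R=\{(x,y):y-x\in\Gamma\}$. By translation invariance, the union of the supports of admissible plans is dense in $R$.

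Take $\pi,\rho\in\Pi_W$ and nonnegative $\phi,\psi\in C_c(\R^d)$. Let $\pi*\phi$ be the mixture of the translates of $\pi$ by $(u,u)$ with weight $\phi(u)\,du$. The plans $\pi*\phi$ and $\rho*\psi$ are admissible. They belong to $\T_m$, where $m$ is Lebesgue measure on a large ball, and
\begin{equation}
\label{eq:kernels}
\begin{split}
(\pi*\phi)^{[z]}&=\int\delta_{z+x-y}\,\phi(z-y)\,d\pi(x,y),\\
(\rho*\psi)_{[z]}&=\int\delta_{z+y'-x'}\,\psi(z-x')\,d\rho(x',y').
\end{split}
\end{equation}
Put $a=\pi*\phi-d_2(\pi*\phi)$ and $b=\rho*\psi-d_1(\rho*\psi)$. For small $\eps$ the plan $(1+\eps a)(1+\eps b)$ is admissible and dominates $\eps^2(\pi*\phi)(\rho*\psi)$. By \eqref{eq:kernels}, the distribution of the displacement under $(\pi*\phi)(\rho*\psi)$ is the image of
$$
\Big(\int\phi(z-y)\psi(z-x')\,dz\Big)\,d\pi(x,y)\,d\rho(x',y')
$$
under $(y-x)+(y'-x')$. If $\phi$ and $\psi$ are positive on a large ball, the factor in brackets is positive on $\supp\pi\times\supp\rho$. Hence $\Gamma+\Gamma\subset\Gamma$, and $\Gamma$ is convex.

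\emph{Step 2: an equation for $w$.}
Let $\mathcal S_-$ and $\mathcal S_+$ consist of the signed measures
$$
\alpha=\int(\delta_{x-y}-\delta_0)h(y)\,d\pi\quad\mbox{and}\quad\beta=\int(\delta_{y-x}-\delta_0)h(x)\,d\pi
$$
respectively, where $\pi\in\Pi_W$ and $0\le h\in C_c(\R^d)$. These measures are concentrated on $-\Gamma$ and on $\Gamma$. Both families are invariant under dilations and under all other linear symmetries of $\Pi_W$.

Fix $w\in W$ and keep $a,b$ from Step 1. By \eqref{eq:kernels}, the function $w(a^{[z]},b_{[z']})$ is continuous in $(z,z')$ and does not depend on the ball defining $m$. Apply Corollary \ref{cor:pointwise} with the middle plan $\tau*\chi$, where $\tau\in\Pi_W$, $0\le\chi\in C_c(\R^d)$ and $\chi(0)>0$. We find that this function vanishes on $\supp\tau$. Hence it vanishes on $R$. For fixed $z,z'$ the weights $\phi(z-\cdot)$ and $\psi(z'-\cdot)$ are arbitrary nonnegative elements of $C_c(\R^d)$. Therefore
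\begin{equation}
\label{eq:star}
\iint w(z+s,z'+t)\,d\alpha(s)\,d\beta(t)=0\qquad\forall\alpha\in\mathcal S_-,\ \beta\in\mathcal S_+,
\end{equation}
whenever $z'-z\in\Gamma$.

\emph{Step 3: the spaces $F$ and $G$.}
Let $F$ consist of all $f\in\PP$ such that $\int f(z+t)\,d\beta(t)=0$ for all $z$ and all $\beta\in\mathcal S_+$. Define $G$ in the same way using $\mathcal S_-$. These spaces contain the constants and have the required invariance. By \eqref{eq:taylor} and the dilation invariance of $\mathcal S_+$, the space $F$ is the common kernel in $\PP$ of the operators $P_{\beta,j}(\partial)$, $\beta\in\mathcal S_+$. By Hilbert's basis theorem it is the common kernel of finitely many of them, say $Q_1(\partial),\dots,Q_q(\partial)$. Likewise, $G$ is the common kernel of finitely many operators $P_1(\partial),\dots,P_p(\partial)$ chosen among the $P_{\alpha,j}(\partial)$.

Let $\pi\in\Pi_W$ and $f\in F$. Since $h$ in the definition of $\mathcal S_+$ is arbitrary, for almost every $x$ we have
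$$
\int f(z+y-x)\,d\pi_x(y)=f(z)
$$
for all rational $z$, hence for all $z$. Take $z=x$. The same argument applies to $G$, so $\Pi_W\subset\Mart(F,G)$.

\emph{Step 4: approximation.}
We claim that on each compact subset of $R$ the function $w$ is a uniform limit of elements of $G\otimes\PP+\PP\otimes F$. Together with Lemma \ref{lem:reduction} this proves the theorem.

Let $E$ be the linear span of $\Gamma$ and $\operatorname{pr}$ the orthogonal projection onto $E$. The function
$$
\tilde w(x,y)=w\big(x,\,x+\operatorname{pr}(y-x)\big)
$$
agrees with $w$ on $R$. The measures $\alpha,\beta$ are concentrated on $E$, so $\tilde w$ satisfies \eqref{eq:star} for all $(z,z')$ in the closed convex cone $\tilde R=\{z'-z\in\Gamma+E^\perp\}$. This cone has nonempty interior in $\R^{2d}$. Choose a smooth probability density $\eta$ with compact support in that interior and put
$$
w_\eps(e)=\int\tilde w(e+\eps e')\,\eta(e')\,de',\qquad e\in\R^{2d}.
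$$
The functions $w_\eps$ are smooth and tend to $\tilde w$ locally uniformly. Each of them satisfies \eqref{eq:star} on an open convex neighbourhood $\Omega_\eps$ of $\tilde R$, namely on the sum of $\tilde R$ and a sufficiently small open ball.

In \eqref{eq:star} dilate $\alpha$ by $r>0$ and $\beta$ by $r'>0$, and differentiate at $r=r'=0$. By \eqref{eq:taylor},
$$
P_i(\partial_x)Q_j(\partial_y)w_\eps=0\quad\mbox{in }\Omega_\eps\mbox{ for all }i,j.
$$
By Theorem \ref{thm:approx}, $w_\eps$ is a locally uniform limit in $\Omega_\eps$ of polynomial solutions of this system. These solutions form the kernel of the tensor product of the linear maps $(P_i(\partial))_i:\PP\to\PP^p$ and $(Q_j(\partial))_j:\PP\to\PP^q$. The two maps have kernels $G$ and $F$, so the kernel of their tensor product is $G\otimes\PP+\PP\otimes F$. The claim follows.
\end{proof}

\begin{example}
Let $d=1$ and $\Gamma=[0,\infty)$. Neither $F$ nor $G$ can contain the function $x$. Being translation invariant, both consist of constants. We obtain the directional transportation problem of Nutz and Wang \cite{NW}.
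\end{example}

\subsection{Invariance under all similarities}

Let $\HH_k$, $0\le k\le\infty$, be the space of harmonic polynomials of degree at most $k$. For $1\le k\le l\le\infty$ put
$$
\Pi_{k,l}=\{\pi\in\Mart(\HH_k,\R):\ \bal\pi\mbox{ annihilates }\HH_l\}.
$$

\begin{theorem}
\label{thm:list}
The sets $\Pi_W\neq\{0\}$ that are invariant under similarities of $\R^d$ and closed under gluing are exactly the following:
\begin{enumerate}
\item the set of identity plans;
\item the set of all plans $\pi$ such that $\bal\pi$ annihilates $H$, where $H\subset\PP$ is a subspace invariant under similarities;
\item the sets $\Pi_{k,l}$, $1\le k\le l\le\infty$, and their transposes.
\end{enumerate}
For $d=1$ every $\Pi_{k,l}$ is the set of martingale plans. For $d\ge2$ the sets $\Pi_{k,l}$ are pairwise different.
\end{theorem}

\begin{lemma}
\label{lem:poly}
Let $E\subset\PP$ be a subspace that contains the constants and is invariant under similarities. Then either $E=\HH_k$ for some $0\le k\le\infty$, or $E$ contains $|x|^2$ and all linear functions.
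\end{lemma}
\begin{proof}
The space $E$ contains the homogeneous components, the derivatives and the $O(d)$-averages of its elements. Suppose it contains a non-harmonic homogeneous polynomial of degree $n$. Some derivative of order $n-2$ is then a quadratic form with nonzero trace. Its average is a nonzero multiple of $|x|^2$, and the derivatives of $|x|^2$ span the linear functions.

Otherwise $E\subset\HH_\infty$. The homogeneous harmonic polynomials of a given degree have no nontrivial $O(d)$-invariant subspace. So $E$ is a sum of such spaces, and differentiation shows that no degree is skipped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
All the listed sets are defined by linear constraints and are invariant. They are closed under gluing by Examples \ref{ex:mart} and \ref{ex:other}.

Conversely, apply Theorem \ref{thm:cone}. The convex cone $\Gamma$ is $O(d)$-invariant, so it is $\{0\}$ or $\R^d$. The first case gives (1). Assume $\Gamma=\R^d$, so that some admissible plan has $\int|y-x|^2d\pi>0$. We have
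\begin{equation}
\label{eq:square}
|y-x|^2=\langle y,y-x\rangle-\langle x,y-x\rangle=|y|^2-|x|^2-2\langle x,y-x\rangle .
\end{equation}
By the first equality, $F$ and $G$ cannot both contain the linear functions. By Lemma \ref{lem:poly} we may assume, after transposing, that $G=\R$. By the second equality and the same lemma, $F=\HH_k$ for some $0\le k\le\infty$.

It remains to identify the condition on the marginals. Let $\tilde H$ be the space of continuous functions annihilated by $D_W$, and put $H=\tilde H\cap\PP$. Both spaces are invariant under similarities. In particular $\tilde H$ is stable under mollification. By \eqref{eq:taylor}, a smooth $h\in\tilde H$ solves all the equations $P_{\bal\pi,j}(\partial)h=0$ with $\pi\in\Pi_W$. Polynomial solutions of these equations lie in $H$ by Taylor's formula. So Theorem \ref{thm:approx} shows that $H$ is dense in $\tilde H$ for locally uniform convergence.

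Let $w\in W$. By Step 4 above, $w(x,y)-w(0,y)$ is a locally uniform limit of elements of $\PP\otimes F$. Hence for $\pi\in\Pi(\mu,\nu)\cap\Mart(F,\R)$ its integral against $\pi$ equals $\int\big(w(x,x)-w(0,x)\big)\,d\mu$. As $w(x,x)=0$, this says
$$
\int w\,d\pi=\int w(0,\cdot)\,d(\bal\pi).
$$
Taking admissible $\pi$ we get $w(0,\cdot)\in\tilde H$. Therefore
$$
\Pi_W=\{\pi\in\Mart(\HH_k,\R):\ \bal\pi\mbox{ annihilates }H\}.
$$
For $k=0$ this is case (2). For $k\ge1$ we have $H\supset\HH_k$, and $|x|^2\notin H$ by \eqref{eq:square}. Lemma \ref{lem:poly} gives $H=\HH_l$ with $l\ge k$, which is case (3).

On the line all harmonic polynomials are affine. Let $d\ge2$ and $1\le n<\infty$. Let $\omega$ be the uniform probability measure on the unit sphere. Choose a nonzero homogeneous harmonic polynomial $Y$ of degree $n+1$ with $|Y|\le1$ on the sphere. By the mean value property and the orthogonality of spherical harmonics, the plan
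$$
\pi=\delta_0\otimes(1+Y)\omega
$$
belongs to $\Pi_{n,n}$, while $\bal\pi$ does not annihilate $Y$. So $\pi\in\Pi_{k,l}$ if and only if $l\le n$.

Let $\pi'$ be the image of $\omega\otimes(1-Y)\omega$ under $(x,t)\mapsto(x,x+t)$. For harmonic $h$ the function $g(x)=\int h(x+t)Y(t)\,d\omega(t)$ is harmonic, and
$$
\int h\,d\big(\bal(\pi+\pi')\big)=g(0)-\int g\,d\omega=0 .
$$
So $\pi+\pi'\in\Pi_{k,l}$ if and only if $k\le n$. Thus the set $\Pi_{k,l}$ determines both indices.
\end{proof}

\begin{corollary}
Let $W$ have the gluing property, and let $\Pi_W\ne\{0\}$ be invariant under all invertible affine maps of $\R^d$. Then $\Pi_W$ is the set of identity plans, or is defined by conditions on the marginals alone, or is the set of martingale plans or its transpose.
\end{corollary}
\begin{proof}
In case (3) the space $H=\HH_l$ from the last proof is invariant under linear automorphisms. For $d\ge2$ this forces $l=1$, since stretching $x_1^2-x_2^2$ along one axis gives a non-harmonic polynomial.
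\end{proof}

\begin{remark}
The set $\Pi_{2,2}$ consists of the martingale plans whose conditional covariance matrices are scalar. The set $\Pi_{\infty,\infty}$ contains the law of $(B_0,B_T)$ for any Brownian motion stopped before it leaves a bounded set. Solvability of each problem in the list is decided by the classical balayage theorem (\cite{Str}; \cite{Mey}, Chapter XI). Namely, $\Pi_{k,l}$ contains a plan from $\mu$ to $\nu$ if and only if $\nu-\mu$ annihilates $\HH_l$ and
$$
\int\max_if_i\,d\mu\le\int\max_if_i\,d\nu\qquad\mbox{for all finite families }f_i\in\HH_k .
$$
\end{remark}

\section{Invariance constraints}

In this section $X$ is compact, and identity plans need not all be admissible. We assume that $W$ is reflexive, has the gluing property, and is \emph{symmetric}: $\pi^T\in\Pi_W$ whenever $\pi\in\Pi_W$. These are the three properties used in the usual proof that the Kantorovich functional is a distance, possibly infinite, on admissible probability measures. The invariance constraint has all of them.

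Let $M$ be the set of nonzero admissible measures. Write $m\preceq m'$ if $m\le Cm'$ for some constant $C$. Every countable subset of $M$ has an upper bound in $M$, namely a weighted sum of its elements.

\begin{theorem}
\label{thm:inv}
Let $X$ be a compact metric space. Let $W$ consist of nuclear functions, be reflexive and symmetric, and have the gluing property. Then there is a group $\U$ with orthogonal representations on all the spaces $L^2(m)$, $m\in M$, such that:
\begin{enumerate}
\item for $m\preceq m'$ the natural map $L^2(m')\to L^2(m)$, $f\mapsto f$, commutes with $\U$;
\item if $\mu,\nu\in M$ and $\Pi_W(\mu,\nu)\neq\varnothing$, then a plan $\pi\in\Pi(\mu,\nu)$ is admissible if and only if
\begin{equation}
\label{eq:inv}
\int(Uf)(x)\,(Ug)(y)\,d\pi=\int f(x)g(y)\,d\pi
\end{equation}
for all $U\in\U$, $f\in L^2(\mu)$, $g\in L^2(\nu)$.
\end{enumerate}
\end{theorem}

Property (1) says that $\U$ acts on functions independently of the marginals, as a group of transformations of $X$ would. In the spirit of Tannaka duality, we obtain $\U$ from von Neumann's bicommutant theorem: a unital ultraweakly closed $*$-algebra of operators equals its bicommutant. This theorem and its usual proof are valid for real Hilbert spaces.

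For $m\in M$ let $\A_m$ be the ultraweak closure of the algebra generated by $L_m$. By symmetry it is a $*$-algebra.

\begin{lemma}
\label{lem:local}
Under the assumptions of Theorem \ref{thm:inv}, every $\sigma\in\T_m\cap\A_m$ with zero marginals annihilates $W$.
\end{lemma}
\begin{proof}
For $\tau\in\Pi_W\cap\T_m$ put $c_\tau=d_1\tau+d_2\tau-\tau-\tau^T\in A\cap B$. This operator is symmetric, and
$$
\langle f,c_\tau f\rangle=\int\big(f(x)-f(y)\big)^2d\tau .
$$
Let $N=\bigcap_\tau\ker c_\tau$. As $L^2(m)$ is separable, countably many $\tau$ give the same intersection. Their weighted sum gives a single nonnegative operator $c\in A\cap B$ with $\ker c=N$.

The space $N$ consists of the functions with $f(x)=f(y)$ almost everywhere for each $\tau\in\Pi_W\cap\T_m$. By truncation, its bounded elements are dense in it. Multiplication by a bounded $f\in N$ commutes with every such $\tau$, hence with $\sigma$ and $\sigma^*$. Since $\sigma1=\sigma^*1=0$, both operators vanish on $N$. So $\sigma=P\sigma P$, where $P$ is the orthogonal projection onto the orthogonal complement of $N$.

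Let $w(x,y)=\sum_nu_n(x)v_n(y)$ belong to $W$. The functional $\ell(S)=\sum_n\langle u_n,Sv_n\rangle$ is ultraweakly continuous, and on $\T_m$ it is integration of $w$. By Proposition \ref{prop:key}, $\ell(cSc)=0$ for all $S\in\A_m$. Take $S=(c+\eps)^{-1}\sigma(c+\eps)^{-1}$. The contractions $c(c+\eps)^{-1}$ tend strongly to $P$ as $\eps\to0$. Hence $\ell(\sigma)=\ell(P\sigma P)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
For $m\preceq m'$ and $q=dm/dm'$, embed $L^2(m)$ isometrically in $L^2(m')$ by $f\mapsto\sqrt q\,f$. Let $\mathfrak H$ be the Hilbert inductive limit of these spaces, and $p_m$ the projection onto $L^2(m)\subset\mathfrak H$. Operators on $L^2(m)$ are extended to $\mathfrak H$ by zero. We now write $\sigma_m$ for the operator defined by $\sigma\in\T_m$. From the definitions,
\begin{equation}
\label{eq:change}
\sigma_{m'}=\sqrt q\,\sigma_m\sqrt q .
\end{equation}

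Since $m$ is admissible, $q\in L_{m'}$. So $\A_{m'}$ contains $\sqrt q$ and $r_\eps=(\sqrt q+\eps)^{-1}$. The contractions $r_\eps\sqrt q$ tend strongly to $p_m$. By \eqref{eq:change}, for $\sigma\in L_m$ we get $\sigma_m=\lim r_\eps\sigma_{m'}r_\eps\in\A_{m'}$. Thus $\A_m\subset\A_{m'}$. The ultraweak closure $\A$ of $\bigcup_m\A_m$ is a $*$-algebra containing all $p_m$ and their limit, the identity.

Let $\U$ be the group of orthogonal operators in the commutant $\A'$. It contains $1-2p$ for each spectral projection $p$ of a symmetric element of $\A'$, and $e^{tJ}$ for each skew-symmetric $J\in\A'$. Hence $\U'=\A''=\A$. The group commutes with $p_m$, so it acts on $L^2(m)$. The natural map $L^2(m')\to L^2(m)$ is the operator $\sqrt q\in\A$, which proves (1).

Let $\pi\in\Pi(\mu,\nu)$ and $m=\mu+\nu$. By (1) and the density of $L^2(m)$ in $L^2(\mu)$ and $L^2(\nu)$, condition \eqref{eq:inv} means that $\pi_m$ commutes with $\U$, that is, $\pi_m\in\A$. This holds for every admissible $\pi$.

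Conversely, let $\pi_m\in\A$, take $\rho\in\Pi_W(\mu,\nu)$ and put $\sigma=\pi-\rho$. Then $\sigma_m$ lies in the ultraweak closure of the union of the ultraweakly closed spaces $p_m\A_{m'}p_m$, $m'\succeq m$. Their annihilators are closed subspaces of the separable space of trace class operators on $L^2(m)$. So countably many of these annihilators have the same intersection as all of them. For an upper bound $m'$ of the corresponding measures we get $\sigma_m\in p_m\A_{m'}p_m\subset\A_{m'}$. By \eqref{eq:change}, $\sigma_{m'}\in\A_{m'}$. Lemma \ref{lem:local} shows that $\sigma$ annihilates $W$, so $\pi$ is admissible.
\end{proof}

\begin{remark}
The operators cannot in general be replaced by transformations of $X$. Let $m$ be a probability measure with distinct positive masses on three points. The nonnegative elements of $\operatorname{span}\{I_m,m\otimes m\}$ form a set $\Pi_W$ satisfying all the assumptions, and $\Pi_W(m,m)\neq\Pi(m,m)$. But the only map of $X$ preserving $m$ is the identity.
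\end{remark}

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:selection}.}

Put $Z=X\times X$. Let $\mathcal K$ be the Polish space of nonempty compact subsets of $Z$. Let $\operatorname{Prob}(Z)$ be the Polish space of all Borel probability measures on $Z$, with no restriction on the support. Consider
$$
E=\{(e,K,\tau)\in Z\times\mathcal K\times\operatorname{Prob}(Z):\ \tau(K)=1,\ \tau\in\Pi_W,\ \tau(\{e\})>0\}.
$$
The first two conditions define a closed set. Indeed, if $K_n\to K$, then $K\cup\bigcup_nK_n$ is compact, and every $w\in W$ is bounded on it. The function $(e,\tau)\mapsto\tau(\{e\})$ is upper semicontinuous. So $E$ is Borel, and by assumption it projects onto $Z$.

By the Jankov-von Neumann theorem (\cite{Kec}, Theorem 18.1) there is a universally measurable map $e\mapsto(K_e,\tau_e)$ with graph in $E$. By Lusin's theorem it is continuous on a compact set $C$ with $\theta(C^c)<\eps$. Then $\bigcup_{e\in C}K_e$ is compact, and $\tau=\int_C\tau_e\,d\theta(e)$ is an admissible plan. If $N$ is Borel and $\tau(N)=0$, then $\tau_e(N)=0$ for $\theta$-almost all $e\in C$. For such $e$ we have $e\notin N$, because $\tau_e(\{e\})>0$. Hence $\theta|_C\ll\tau$. \qed

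\end{document}
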